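# Near Root-$n$ Accurate Change-point Inference for Heteroscedastic Data of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wild bootstrap test of Wu, Volgushev and Shao (2023) for a change in the mean of independent heteroscedastic vectors. Suppose that the errors have light tails and mutually comparable covariance matrices. After a tuning-free change in the centering, the test has size $\alpha\{1+O(n^{-1/2}\log^C(n/\alpha))\}$, uniformly over the dimension, the covariance spectrum, and levels as small as $\exp(-n^c)$. The original test has the same accuracy when $p\le n$, but its size can tend to zero when $p\gg n^2$. No method estimates the null distribution at a rate faster than $n^{-1/2}$. Under a fourth moment condition alone we prove consistency for general covariance sequences. This contains the theorem of Wu, Volgushev and Shao and covers the strongly dependent case that they left open.

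## 1 Introduction

Sequences of long vectors ordered by time or by genomic position are now routine, and a basic question is whether their mean stays constant. When a change is spread over many coordinates, a standard tool is the Euclidean CUSUM statistic with its diagonal terms deleted; see Chen and Qin (2010) and Wang, Zhu, Volgushev and Shao (2022). Its null distribution depends on how the covariance evolves along the sequence. Wu, Volgushev and Shao (2023), hereafter WVS, calibrated it by a Gaussian wild bootstrap and proved in their Theorem 3.2 that the size converges to the nominal level.

That theorem has three limitations. It needs weak dependence among the coordinates, although the simulations of WVS suggest that a strong common factor does no harm. It restricts the dimension, to $p=o(n^2)$ for a well-conditioned covariance. It also gives no rate, and says nothing about the small levels that arise in multiple testing.

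In this article we address all three in the model
$$X_i=\mu_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent and centered, with covariance matrices $\Sigma_i$. WVS take $\varepsilon_i=H(i/n)Z_i$, with $H$ diagonal and $Z_i$ i.i.d. with covariance $\Sigma$. The hypothesis is
$$H_0:\ \mu_1=\dots=\mu_n .$$
Our main result is that the bootstrap reproduces the null tail probabilities with *relative* error $n^{-1/2}$, up to logarithms. The constants depend neither on $p$ nor on the eigenvalues of the covariance matrices.

Several earlier results are close to ours. For a single known split, Wang and Xu (2022) calibrate the Chen–Qin statistic under arbitrary covariances by randomization, and they observe that the wild bootstrap can fail. For Euclidean moving sums, Wu (2026) allows common factors and serial dependence. With windows proportional to $n$ and effective rank $r$, his Gaussian approximation error is $(r^3/n)^{1/14}$ up to logarithms. Wang, Zhou, Liu and Feng (2026) give limit theorems for quadratic CUSUM statistics of stationary series with bounded eigenvalues.

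The rate $n^{-1/2}$ is classical for the maximum of a scalar random walk (Nagaev, 1970). Up to logarithms, it was recently obtained for maxima of linear statistics with general covariance (Lopes and Masini, 2026; Chernozhukov, Chetverikov, Kato and Koike, 2026). Chernozhukov and Koike (2026) treat intersections of balls for particular sampling models, and show that the multiplier bootstrap can fail there when the rank is proportional to $n$. Our bootstrap statistic is a maximum of nearly $n$ strongly correlated indefinite quadratic forms, so its sublevel sets are in general neither polyhedral nor convex. We know of no earlier rate for this test.

The paper is organized as follows. Section 2 defines the tests, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendix.

## 2 Test statistics and bootstrap calibration

Let $n\ge4$. The statistic of WVS can be written as
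$$T_n=\max_{2\le k\le n-2}\sum_{i\ne j}w_{ij}(k)X_i^TX_j,\qquad
n^3w_{ij}(k)=\begin{cases}(n-k)(n-k-1),& i,j\le k,\\ k(k-1),& i,j>k,\\ -(k-1)(n-k-1),&\text{otherwise.}\end{cases}$$
With standard normal multipliers $e_i$, independent of each other and of the data, its bootstrap version is
$$T_n^*=\max_{2\le k\le n-2}\sum_{i\ne j}w_{ij}(k)\hat A_{ij}e_ie_j .$$

We consider two choices of $\hat A$. WVS use *mean centering*, $\hat A_{ij}=(X_i-\bar X)^T(X_j-\bar X)$. This brings back, through $\bar X$, the terms $X_i^TX_i$ that were deleted from $T_n$. They are avoided by *U-centering*,
$$\hat A_{ij}=X_i^TX_j-\frac{R_i+R_j}{n-2}+\frac{\sum_lR_l}{(n-1)(n-2)},\qquad R_i=\sum_{l\ne i}X_i^TX_l .$$
This operation is due to Székely and Rizzo (2014), and Lee, Zhang and Shao (2020) combined it with multipliers in another testing problem. Adding a common vector to all observations changes neither $T_n$ nor either version of $T_n^*$.

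Write $P^*$ and $E^*$ for conditioning on the data. Given $M$ bootstrap replicates, let $c_\alpha^{(M)}$ be the smallest $t$ that is exceeded by at most $M\alpha$ of them. Put $c_\alpha^{(\infty)}=\inf\{t:P^*(T_n^*>t)\le\alpha\}$. The test rejects when $T_n>c_\alpha^{(M)}$.

## 3 Theoretical results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\preceq$ for the semidefinite order. Let
$$\bar\Sigma=\frac1n\sum_i\Sigma_i,\qquad \sigma=\|\bar\Sigma\|_F>0,\qquad \rho_n^2=\frac1{n^3\sigma^2}\sum_iE|\varepsilon_i|^4 .$$
To treat the two bootstraps together, set
$$r_n=n^{-1/2}\ \text{ for U-centering},\qquad r_n=n^{-1/2}+\rho_n\ \text{ for mean centering}.$$
The dimension and the distributions may change with $n$, but the constant $K$ below may not.

**Assumption 3.1.** $\|\varepsilon_i^T\varepsilon_j'\|_4\le K\sigma$ for all $i,j$, where $(\varepsilon_j')$ is an independent copy of $(\varepsilon_j)$.

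**Assumption 3.2.** For every $i$:

(a) $\|u^T\varepsilon_i\|_q\le Kq^K\|u^T\varepsilon_i\|_2$ for all $u\in\mathbb R^p$ and $q\ge2$;

(b) $K^{-1}\bar\Sigma\preceq\Sigma_i\preceq K\bar\Sigma$.

Assumption 3.2 implies Assumption 3.1 with a different constant, and neither restricts $\bar\Sigma$. Part (a) holds for log-concave vectors and for linear images of independent standardized sub-exponential variables. In the model of WVS, part (b) holds when the diagonal entries of $H$ are bounded away from zero and infinity, and either $H$ is scalar or $\Sigma$ has bounded condition number. Under Assumption 3.2 we have $\rho_n\asymp\operatorname{tr}\bar\Sigma/(n\sigma)\le\sqrt p/n$.

**Theorem 3.1.** *Let $H_0$ and Assumption 3.2 hold, and fix $t_0>0$ and $\alpha_0<1$. There is a constant $C$, depending only on $K,t_0,\alpha_0$, with the following properties.*

1. *If $L\ge\log n$ and $L^Cr_n\le1$, then with probability at least $1-e^{-2L}$,*
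$$\big|P^*(T_n^*>t)-P(T_n>t)\big|\le L^Cr_n\,P(T_n>t)+e^{-2L}\qquad\text{for all }t\ge t_0\sigma .$$
2. *If $0<\alpha\le\alpha_0$ and $r_n\log^C(n/\alpha)\le1$, then for $1\le M\le\infty$,*
$$\big|P(T_n>c_\alpha^{(M)})-\alpha\big|\le\alpha\,r_n\log^C(n/\alpha)+C/M .$$

Thus the U-centered test has nearly root-$n$ relative accuracy in every dimension. So does the unmodified test of WVS whenever the effective rank $(\operatorname{tr}\bar\Sigma/\sigma)^2$ is $O(n)$, in particular for $p\le n$.

Consistency alone needs much less.

**Theorem 3.2.** *Let $H_0$ and Assumption 3.1 hold, and let $r_n\to0$. For every $t_0>0$,*
$$\sup_{t\ge t_0\sigma}|P^*(T_n^*>t)-P(T_n>t)|\to0\quad\text{in probability}.$$
*If $M_n\to\infty$, then $P(T_n>c_\alpha^{(M_n)})\to\alpha$ for every $\alpha\in(0,0.07]$. This extends to $\alpha<1/2$ if $\|\bar\Sigma\|_{op}=o(\sigma)$, and to $\alpha<1$ if $\Sigma_i\succeq\bar\Sigma/K$ for all $i$.*

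This contains Theorem 3.2 of WVS, in which nondegeneracy of the limit, $\sigma\ge c\|\Sigma\|_F$, is implicit. Indeed, their Assumptions 3.2 and 3.3 give our Assumption 3.1 by the proof of their Lemma A.1. Their Assumption 3.1 gives $\|\bar\Sigma\|_{op}=o(\sigma)$, and their Assumption 3.5 gives $\rho_n\to0$. Their Assumption 3.4 is not needed. At level $0.05$, our theorem also covers all of their compound symmetric designs.

The next result shows that the exponent $1/2$ is optimal for estimating the null distribution, and that mean centering does need a restriction on the dimension.

**Theorem 3.3.**

1. *There are absolute constants $K,c,t_0,n_0>0$ with the following property. For every $n\ge n_0$ and every covariance matrix $\Sigma\ne0$ there are two i.i.d. null models, satisfying Assumption 3.2 and with covariances proportional to $\Sigma$, such that any estimator $\hat\pi$ has*
$$\sup_{t\ge t_0\sigma}|\hat\pi(t)-P(T_n>t)|\ge cn^{-1/2}$$
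*with probability at least $1/4$ in one of them.*
2. *Let $H_0$ and Assumption 3.2 hold, and let $\rho_n\to\infty$. With mean centering, $P(T_n>c_\alpha^{(M_n)})\to0$ for $\alpha\le0.07$ and $M_n\to\infty$.*

Finally, the detection rate of WVS carries over to these wider settings.

**Theorem 3.4.** *Let Assumption 3.1 hold, let $r_n=O(1)$, and let $\mu_i=\mu+\Delta1(i>k_1)$ with $k_1/n\to c\in(0,1)$. If $n|\Delta|^2/\sigma\to\infty$, the power at any fixed level tends to one.*

## 4 Conclusion

The U-centered wild bootstrap calibrates the test of WVS with nearly root-$n$ relative error, whatever the dimension and the covariance spectrum. Several questions remain. We have not optimized the power of the logarithm. Our lower bound concerns estimation of the null distribution, so it does not rule out a smaller error in size. We do not know whether Assumption 3.2(b) is needed for the rate. Serial dependence, and the multiple change-point and segmentation procedures of WVS, are not treated here.

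## Appendix

Section A.1 deduces Theorem 3.1 from Proposition A.1, which is proved in Section A.2. Sections A.3 and A.4 contain the remaining proofs. We rescale so that $\sigma=1$, and under $H_0$ we take $\mu_i=0$. Constants $C,c>0$ depend only on $K,t_0,\alpha_0$ and may change between occurrences.

Let $a_i(k)=1(i\le k)-k/n$. Then
$$|a(k)|^2=\frac{k(n-k)}n,\qquad|a(k)-a(l)|^2\le|k-l|,\qquad\Big|w_{ij}(k)-\frac{a_i(k)a_j(k)}n\Big|\le\frac1{n^2}.\tag{A.1}$$
For independent centered vectors $Y_i$ with covariances $\Sigma_i$, put
$$Q_k=Q_k(Y)=\frac1n\sum_{i\ne j}a_i(k)a_j(k)Y_i^TY_j,\qquad B_k=\frac1{\sqrt n}\sum_ia_i(k)Y_i,\qquad\Omega_k=\operatorname{Cov}B_k .$$
Let $B_k^{(i)}$ be $B_k$ without its $i$th term, and let $eX=(e_iX_i)_i$. Maxima over $k$ run over $2\le k\le n-2$.

Martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ for $q\ge2$ (Rio, 2009). Suppose that each $h_{i_1\dots i_r}$, $r\le3$, is a function of independent elements with the distinct indices $i_1,\dots,i_r$, and has mean zero in each argument separately. Iterating the inequality gives
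$$\Big\|\sum h_{i_1\dots i_r}\Big\|_q\le Cq^{r/2}\Big(\sum\|h_{i_1\dots i_r}\|_q^2\Big)^{1/2}.\tag{A.2}$$
For vectors satisfying Assumption 3.2(a), conditioning and Minkowski's inequality give
$$\|Y_i^TDY_j\|_q\le Cq^C\|\Sigma_i^{1/2}D\Sigma_j^{1/2}\|_F\ \ (i\ne j),\qquad\|Y_i^TDY_i\|_q\le Cq^C\operatorname{tr}(D\Sigma_i)\ \ (D\succeq0).\tag{A.3}$$

### A.1 Proof of Theorem 3.1

Fix $L\ge\log n$. The constant in Theorem 3.1 is chosen last. We may therefore assume that $n$ is large and that $L^Cr_n$ is small for each exponent $C$ met in the proof.

Write $\Xi\prec x$ if $\|\Xi\|_q\le(qL)^Cx$ for all $q\ge2$. Such bounds can be added, multiplied, and maximized over $n^C$ terms. Call an event, or a nonnegative variable, *negligible* if its probability, or its mean, is at most $C\exp(-cL^3)$. The symbol $\mathcal N$ denotes a negligible variable or number. Sums of $n^C$ negligible terms are negligible, and so are their conditional expectations. If $\Xi\prec x$, then Markov's inequality with $q=L^3$ gives $|\Xi|\le L^Cx$ outside a negligible event.

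#### A.1.1 Two lemmas and the key proposition

**Lemma A.1.** *Under $H_0$ and Assumption 3.2, $T_n-\max_kQ_k(X)\prec n^{-1/2}$ and $T_n^*-\max_kQ_k(eX)\prec r_n$. Under $H_0$ and Assumption 3.1, these differences are $O(n^{-1/2})$ and $O(r_n)$ in $L^1$.*

*Proof.* By (A.1) and (A.2), replacing $w_{ij}$ by $a_ia_j/n$ in an uncentered form changes it by $\prec n^{-1}$ in the first case. In the second case the change is $O(n^{-1})$ in $L^4$, and the maximum over $k$ costs a factor $n^{1/4}$.

For fixed $x,y\in\mathbb R^n$,
$$\Big\|\max_k\Big|\sum_{i\ne j}w_{ij}(k)x_iy_je_ie_j\Big|\Big\|_q\le Cq\,|x||y|/n.\tag{A.4}$$
Indeed, the weight is constant and at most $1/n$ in modulus on each of the four blocks determined by $k$. Each block sum is a product of two partial sums, less a diagonal sum bounded by $\sum|x_iy_i|e_i^2$. Doob's inequality then gives (A.4).

Both centerings have the form $\hat A_{ij}=X_i^TX_j+D_i+D_j$. For U-centering, $\sum D_i^2\le Cn^{-2}\sum R_i^2$. For mean centering, $\sum D_i^2\le Cn^{-2}\sum(R_i^2+|X_i|^4)$. By (A.2) and (A.3), $(n^{-1}\sum D_i^2)^{1/2}$ is $\prec r_n$ in the first case and $O(r_n)$ in $L^2$ in the second. Apply (A.4) conditionally on the data. $\square$

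**Lemma A.2.** *(i) A centered Gaussian quadratic form $Q$ of variance one satisfies $P(Q>x)\ge(0.269-x)^2$ for $0\le x\le0.269$.*

*(ii) Let $H_0$ and Assumption 3.1 hold, with $\Sigma_i\succeq\bar\Sigma/K$. For each $\alpha_1<1$ there are $t_0>0$ and $n_0$, depending only on $K,\alpha_1$, such that $P(T_n>t_0)>\alpha_1$ for $n\ge n_0$.*

*Proof.* (i) Write $Q=\sum\lambda_j(g_j^2-1)$ with $2\sum\lambda_j^2=1$. Its characteristic function has modulus $\prod(1+4\lambda_j^2u^2)^{-1/4}\le(1+2u^2)^{-1/4}$. Integrating by parts,
$$EQ_+=\frac1\pi\int_0^\infty\frac{1-E\cos uQ}{u^2}\,du\ge\frac1\pi\int_0^\infty(1+2u^2)^{-5/4}du>0.269 .$$
Now use $EQ_+\le x+P(Q>x)^{1/2}$.

(ii) Fix $N$ and $\gamma<1/4$, and let $k_j=\lfloor\gamma^jn\rfloor$. For $1\le j\le N$ let $Z_j=n^{-1}\sum X_i^TX_l$, summed over distinct $i,l\in(k_{j+1},k_j]$. These variables are independent and centered. Since $\operatorname{tr}(\Sigma_i\Sigma_l)\ge K^{-2}$, we have $c\gamma^j\le\|Z_j\|_2\le\|Z_j\|_4\le C\gamma^j$ for large $n$. Hence $P(Z_j>c\gamma^j)\ge c$.

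The squared distance between $a(k_j)$ and the indicator of $(k_{j+1},k_j]$ is at most $2\gamma^{j+1}n$. So $\|Q_{k_j}-Z_j\|_2\le C\gamma^{j+1/2}$, and
$$P(\max_kQ_k\le c\gamma^N/2)\le(1-c)^N+CN\gamma.$$
Take $N$ large, then $\gamma$ small, and use Lemma A.1. $\square$

We interpolate directly between the data and the bootstrap sample. For $0\le m<1$ let
$$\theta=1-m^2,\qquad\xi_i=m+\sqrt\theta\,e_i,\qquad Y_i=\xi_iX_i .$$
The $Y_i$ are independent and centered, have covariances $\Sigma_i$, and satisfy Assumption 3.2(a) with a larger constant. Let $\zeta_0,\zeta_2,\dots,\zeta_{n-2}$ be further independent standard normal variables. Let $\eta=L^{C_0}n^{-1/2}$, where $C_0$ is fixed after (A.9). Define
$$W_m=\max_k\{Q_k(Y)+\eta(\zeta_0+\zeta_k)\},\qquad\Psi_m(t)=P^*(W_m>t),\qquad\pi_m(t)=E\Psi_m(t).$$

**Proposition A.1.** *Under $H_0$ and Assumption 3.2, uniformly in $t\ge t_0$ and $\theta\ge\eta^2$,*
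$$-\partial_t\pi_0(t)\le L^C\pi_0(t)+\mathcal N,\tag{A.5}$$
$$|\partial_m\pi_m(t)|\le L^Cn^{-1/2}\theta^{-1}\{-\partial_t\pi_m(t)\}+\mathcal N,\tag{A.6}$$
$$\|\Psi_0(t)-\pi_0(t)\|_{6L}\le L^Cn^{-1/2}\pi_0(t)+e^{-4L}.\tag{A.7}$$

#### A.1.2 Deduction of the theorem

Apply the proposition with $t_0/2$ in place of $t_0$. Let $m_1=(1-\eta^2)^{1/2}$ and, with $C$ from (A.6), let
$$z(m)=L^Cn^{-1/2}\int_m^{m_1}\frac{dy}{1-y^2}\le L^{C+1}n^{-1/2}.$$
By (A.6), the derivative of $m\mapsto\pi_m(t-z(m))$ is at most $\mathcal N$, and that of $m\mapsto\pi_m(t+z(m))$ is at least $-\mathcal N$. Integrating over $[0,m_1]$ compares $\pi_{m_1}$ with shifts of $\pi_0$.

At $m=m_1$ we have $\xi_i\xi_j-1\prec n^{-1/2}$. So (A.2) and Lemma A.1 give $W_{m_1}-T_n\prec n^{-1/2}$ and $W_0-T_n^*\prec r_n$. Thus, for a suitable $z=L^Cr_n$ and all $t\ge t_0$,
$$\begin{aligned}\pi_0(t+z)-\mathcal N&\le P(T_n>t)\le\pi_0(t-z)+\mathcal N,\\ \Psi_0(t+z)-\mathcal N&\le P^*(T_n^*>t)\le P^*(T_n^*\ge t)\le\Psi_0(t-z)+\mathcal N,\end{aligned}\tag{A.8}$$
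where $\mathcal N$ does not depend on $t$. By (A.5) and Gronwall's inequality, $|\pi_0(t\pm z)-\pi_0(t)|\le L^Cz\,\pi_0(t)+\mathcal N$.

Starting at $t_0/2$, choose points at which $\pi_0$ decreases by successive factors $1+n^{-1/2}$, until it falls below $e^{-4L}$. There are at most $e^L$ of them. Apply (A.7) and Markov's inequality at these points, and use monotonicity elsewhere. It follows that, on an event $\mathcal E$ of probability at least $1-e^{-3L}$, each of the three probabilities in (A.8) is within
$$\gamma\pi_0(t)+e^{-3L}\ \text{ of }\ \pi_0(t)\quad\text{for all }t\ge t_0,\qquad\gamma=L^Cr_n .$$
This proves part 1.

For part 2 take $L=\log(n/\alpha)$ and $\alpha_1=(1+\alpha_0)/2$. By Lemma A.2(ii) we may choose $t_0$ so that $\pi_0(t_0)\ge(1+\alpha_1)/2$. Let $\hat p=P^*(T_n^*\ge T_n)$. For $0<x\le\alpha_1$ choose $t_\pm\ge t_0$ with
$$\pi_0(t_\pm)=x\pm(2\gamma x+3e^{-3L}),$$
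taking $t_-=\infty$ if the right side is not positive. On $\mathcal E$, $T_n>t_-$ implies $\hat p<x$, and $\hat p\le x$ implies $T_n>t_+$. So both $P(\hat p<x)$ and $P(\hat p\le x)$ are within $C(\gamma x+e^{-3L})$ of $x$.

For $M=\infty$ the rejection event lies between $\{\hat p<\alpha\}$ and $\{\hat p\le\alpha\}$, and we are done. For finite $M$ the test rejects exactly when at most $b=\lfloor M\alpha\rfloor$ replicates are $\ge T_n$. This has probability $P(\hat p<\beta)$, where $\beta\sim\mathrm{Beta}(b+1,M-b)$ is independent of the data. We have $|E\beta-\alpha|\le1/M$, and $P(\beta>\alpha_1)\le C/M$ by Chebyshev's inequality. Conditioning on $\beta$ completes the proof. $\square$

### A.2 Proof of Proposition A.1

We first express derivatives of $\Psi_m(t)$ as integrals over the faces on which one, two or three of the quadratic forms equal $t$. We then construct a vector field that is tangent to a given face and increases every other form near the level $t$. It bounds the mass of the smaller faces by the density of $W_m$. From this we obtain the derivative bounds and the proposition.

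Face formulas of this type are used for polytopes by Fang, Koike, Liu and Zhao (2023). Integration by parts along a field that moves a maximum is familiar from Malliavin calculus (Florit and Nualart, 1995).

Fix $t\ge t_0$ and $\theta\ge\eta^2$. The form $Q_k$ is affine in $\xi_i$, with slope $v_{ik}=2n^{-1/2}a_i(k)X_i^TB_k^{(i)}$. Put $\chi_i(k,l)=|1(i\le k)-1(i\le l)|$. From (A.1)–(A.3),
$$v_{ik}\prec n^{-1/2},\qquad v_{ik}-v_{il}\prec n^{-1/2}\big\{\sqrt{|k-l|/n}+\chi_i(k,l)\big\},\qquad\partial v_{ik}/\partial\xi_j\prec n^{-1}.\tag{A.9}$$
These bounds persist when one of the $\xi$'s is replaced by a number $s$ with $|s|\le L^2$, and they do not involve $\eta$. Fix $C_0$ so that, outside a negligible event, $|(s-\xi_i)v_{ik}|\le L^{-6}\eta$ for all $i,k$ and $|s|\le L^2$.

#### A.2.1 Integrals over faces

Condition on $X$, and let $g=(e,\zeta)$. For a vector field $u$ in the variable $g$ write $uh=u\cdot\nabla h$ and $\delta u=g\cdot u-\operatorname{div}u$, so that $\delta(hu)=h\,\delta u-uh$. Put
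$$F_k=Q_k+\eta(\zeta_0+\zeta_k)-t=\eta(\zeta_k-x_k),\qquad x_k=(t-Q_k)/\eta-\zeta_0 .$$
The substitution $\zeta_k\mapsto F_k$ has constant Jacobian. Hence $(e,\zeta_0,F)$ has a smooth, rapidly decreasing density $f$, and $f\,\delta u=-\operatorname{div}(fu)$ holds in the new coordinates too.

For a tuple $S$ of distinct indices, let $\langle h\rangle_S$ be the integral of $hf$ over the face $\{F_k=0\ (k\in S),\ F_l\le0\ (l\notin S)\}$, with respect to the remaining coordinates. With $\varphi,\Phi$ the standard normal density and distribution function,
$$\langle h\rangle_S=\eta^{-|S|}E^*\Big[h\big|_{\zeta_k=x_k,\,k\in S}\prod_{k\in S}\varphi(x_k)\prod_{l\notin S}1(\zeta_l\le x_l)\Big].$$
In particular $\Psi_m(t)=1-\langle1\rangle_\emptyset$ and $-\partial_t\Psi_m(t)=\sum_k\langle1\rangle_k$.

Say that a statement holds *typically* if it holds whenever $|\zeta|_\infty\le L^2$ and $(X,e)$ is outside a negligible event. Every integrand below is bounded by $\Xi(X,e)(1+|\zeta|)^C$ with $\Xi\prec n^C$. By the last display, atypical points then contribute only $\mathcal N$ to $\langle|h|\rangle_S$ when $|S|\le3$. All functions and fields to which we apply the divergence theorem are smooth and of polynomial growth, together with their derivatives.

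Write $Sl$ for $S$ followed by $l$. If $uF_k\equiv0$ for $k\in S$, the divergence theorem on the face gives
$$\langle\delta u\rangle_S=-\sum_{l\notin S}\langle uF_l\rangle_{Sl}.\tag{A.10}$$

Now fix $i$ and replace $\xi_i$ by $s$. This gives functions $F_k^s=F_k+(s-\xi_i)v_{ik}$ and corresponding integrals $\langle\cdot\rangle_S^s$. If $uF_k^s\equiv v_{ik}$ for $k\in S$, then
$$\partial_s\langle h\rangle_S^s=\langle\partial_sh+\delta(hu)\rangle_S^s-\sum_{l\notin S}\langle h\,(v_{il}-uF_l^s)\rangle_{Sl}^s.\tag{A.11}$$
To see this, let $u^0=\eta^{-1}\sum_kv_{ik}\,\partial/\partial\zeta_k$. Differentiating $hf$ at fixed $(e,\zeta_0,F^s)$ gives $\{\partial_sh+\delta(hu^0)\}f$. Then apply (A.10) to $h(u^0-u)$.

The masses of the faces are stable under this replacement. For $|S|\le3$ and $|s|\le L^2$,
$$\langle1\rangle_S^s\le C\langle1\rangle_S+\mathcal N,\qquad\langle1\rangle_S\le C\langle1\rangle_S^s+\mathcal N.\tag{A.12}$$
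To prove this, let $\omega(x)=\prod_{k\in S}\varphi(x_k)\prod_{l\notin S}\Phi(x_l)$. By the choice of $C_0$, it suffices to show that $\omega(x')\ge c\,\omega(x)$ when $|x-x'|_\infty\le L^{-6}$ and $\omega(x)\ge e^{-L^3}$.

In that case $|x_k|\le L^2$ on $S$ and $x_l\ge-L^2$ off $S$. The factors with $x_l>L^2$ have product at least $1/2$ at $x'$. Both $\ell=-\log\varphi$ and $\ell=-\log\Phi$ satisfy $|\ell'(y)|\le C(1+|y|)\ell(y)$. So the negative logarithm of each other factor grows by a factor of at most $1+CL^{-4}$. These logarithms sum to at most $L^3$, and (A.12) follows.

#### A.2.2 An outward vector field

The following lemma takes the place of any condition on the spectrum.

**Lemma A.3.** *Let $Y_i$ be independent and centered, satisfy Assumption 3.2(a), and have $\|\Sigma_i\|_F\le K$. For $\tau>0$ there is $C=C(K,\tau)$ such that, for $C\le x\le n^{1/C}$,*
$$P(Q_k\ge\tau,\ B_k^T\Omega_kB_k\le x^{-C})\le3e^{-x}.$$

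*Proof.* Drop the index $k$ and put $Z=B^T\Omega B$. For symmetric $D$ let $Q[D]=n^{-1}\sum_{i\ne j}a_ia_jY_i^TDY_j$. By (A.2) and (A.3), $\|Q[D]\|_q\le Cq^C\|\Omega^{1/2}D\Omega^{1/2}\|_F$.

Let $y=x^{C_1}$ with $C_1$ large, and let $\lambda=\tau/(8y^2)$. We may assume $\lambda\ge n^{-1/2}$. Let $\Pi$ project onto the eigenspaces of $\Omega$ with eigenvalue at most $\lambda$, and put $b=\|\Pi\Omega\|_F$. Note that $\operatorname{tr}(\Pi\Omega\Sigma_i)\le Kb$. By Markov's inequality with $q=x$, with probability at least $1-3e^{-x}$,
$$|Q[\Pi]|\le yb,\qquad|Q[\Pi\Omega]|\le y\lambda b,\qquad\Big|\frac1n\sum_ia_i^2Y_i^T\Pi\Omega Y_i-b^2\Big|\le\frac{yb}{\sqrt n}.$$
On this event $Z\ge B^T\Pi\Omega B\ge b(b-2y\lambda)$, and $Q\le yb+|(I-\Pi)B|^2\le yb+Z/\lambda$.

If $b>\tau/(2y)$, the first inequality gives $Z\ge b^2/2$. Otherwise $Q\ge\tau$ and the second give $Z\ge\lambda\tau/2$. In both cases $Z\ge\tau^2/(16y^2)$. $\square$

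Call an index $l$ *high* if $Q_l\ge t_0/2$. Typically, $l$ is high whenever $F_l=0$ or $F_l^s=0$. Define
$$d(l,\emptyset)=\sqrt\theta,\qquad d(l,S)=\eta+\sqrt{\theta\operatorname{dist}(l,S)/n}\quad(S\ne\emptyset).$$

**Lemma A.4.** *For $|S|\le2$ there is a field $U_S$, polynomial in $e$ and constant in $\zeta$, such that $U_SF_k\equiv0$ for $k\in S$ and, typically,*
$$|U_S|+|\delta U_S|\le L^C,\qquad U_SF_l\ge L^{-C}d(l,S)\quad\text{for all high }l\notin S.$$

*Proof.* By (A.1)–(A.3),
$$Q_l\prec l(n-l)/n^2,\qquad (B_k-B_l)^T\bar\Sigma(B_k-B_l)\prec|k-l|/n.$$
The first bound shows that, typically, high indices satisfy $\min(l,n-l)\ge L^{-C}n$. Lemma A.3 with $x=L^3$, together with $\Omega_l\preceq K\bar\Sigma$, shows that they typically satisfy $B_l^T\bar\Sigma B_l\ge L^{-C}$. By the second bound and Cauchy–Schwarz, we can choose $r=\lceil L^{-C_1}n\rceil$ so that, typically,
$$B_l^T\bar\Sigma B_k\ge L^{-C}\quad\text{whenever $l$ is high and }|k-l|\le2r.\tag{A.13}$$

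For $k\in\mathcal G=r\mathbb Z\cap[0,n]$ put
$$\phi_k(l)=\Big(1-\frac{|l-k|}{2r}\Big)_+\sqrt{\frac{\operatorname{dist}(l,S\cup\{0,n\})}n},\qquad b_{ki}=\sqrt n\,\{\phi_k(i)-\phi_k(i-1)\}.$$
Then $|\mathcal G|\le L^C$, $\sum_ib_{ki}^2\le C(\log n+n/r)\le L^C$, and $\sum_ib_{ki}a_i(l)=\sqrt n\,\phi_k(l)$.

Work in the range of $\bar\Sigma$, and let $J_i=\Sigma_i^{-1}\bar\Sigma$. Assumption 3.2(b) gives $\|\Sigma_i^{1/2}J_i\Sigma_j^{1/2}\|_F\le K$, so $X_i^TJ_iY_j\prec1$ for $j\ne i$. Define
$$u=\sum_iu_i\frac{\partial}{\partial e_i},\qquad u_i=\sum_{k\in\mathcal G}b_{ki}\,X_i^TJ_iB_k^{(i)}.$$
Since $u_i$ does not depend on $e_i$, we have $\delta u=\sum e_iu_i$. By (A.2), $|u|\prec1$ and $\delta u\prec1$. We claim that
$$uQ_l-2\sqrt\theta\sum_{k\in\mathcal G}\phi_k(l)\,B_l^T\bar\Sigma B_k\prec n^{-1/2}.\tag{A.14}$$

Fix $k$, and put $c_i=b_{ki}a_i(l)$ and $N_i=X_iX_i^TJ_i-\bar\Sigma$. Then $EN_i=0$, and the contribution of $k$ to $uQ_l$ is
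$$2\sqrt{\theta/n}\,\sum_ic_i\,(B_l^{(i)})^T(\bar\Sigma+N_i)B_k^{(i)}.$$
In the part containing $\bar\Sigma$, dropping the superscripts changes the sum by $\prec n^{-1/2}\sum|c_i|\le|c|$ and produces the main term of (A.14). The other part of the sum is
$$\frac1n\sum_i\sum_{j,j'\ne i}c_i\,a_j(l)a_{j'}(k)\,Y_j^TN_iY_{j'},\qquad\text{where }Y_j^TN_iY_{j'}\prec1 .$$
The terms with $j\ne j'$ contribute $\prec|c|$ by (A.2) with three indices. For each fixed $j=j'$, the sum over $i$ is a martingale, so $\sum_{i\ne j}c_iY_j^TN_iY_j\prec|c|$. Averaging over $j$ proves (A.14).

Finally let
$$U_S=u+\Lambda\frac\partial{\partial\zeta_0}-\sum_{k\in S}\Big(\Lambda+\frac{uQ_k}\eta\Big)\frac\partial{\partial\zeta_k},$$
where $\Lambda=L^C\ge2$ is so large that the left side of (A.14) is typically at most $\Lambda\eta/2$ in modulus. Then $U_SF_k\equiv0$ on $S$. All the $\phi$'s vanish on $S$, so (A.14) gives $uQ_k/\eta\prec1$ there. The bounds on $|U_S|$ and $\delta U_S$ follow.

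For $l\notin S$ we have $U_SF_l=uQ_l+\Lambda\eta$. If $l$ is high, then $\sum_k\phi_k(l)\ge L^{-C}\sqrt{\operatorname{dist}(l,S)/n}$, where the square root is read as $1$ if $S=\emptyset$. Now (A.13) and (A.14) give the lower bound. $\square$

For $S=(k_1,\dots,k_r)$ with $1\le r\le3$, put
$$d_a=d(k_a,(k_1,\dots,k_{a-1})),\qquad\nu_S=d_2\cdots d_r\,\langle1\rangle_S .$$
Inserting $U_S$ into (A.10) gives $\sum_l\nu_{Sl}\le L^C\nu_S+\mathcal N$ for $|S|=1,2$. For $S=\emptyset$, use $E^*\delta U_\emptyset=0$ to write $-\langle\delta U_\emptyset\rangle_\emptyset=E^*[\delta U_\emptyset\,1(W_m>t)]$. Altogether,
$$\sum_{1\le|S|\le3}\nu_S\le L^C\{-\partial_t\Psi_m(t)\}+\mathcal N,\qquad-\sqrt\theta\,\partial_t\Psi_m(t)\le L^C\Psi_m(t)+\mathcal N.\tag{A.15}$$
Taking expectations in the second inequality at $m=0$ proves (A.5).

#### A.2.3 Derivatives with respect to one multiplier

Let $\psi_i(s)=1-\langle1\rangle^s_\emptyset$, which is $\Psi_m(t)$ with $\xi_i$ replaced by $s$. For $S=(k_1,\dots,k_r)$ and $a\ge2$, let $k_a'$ be the first of $k_1,\dots,k_{a-1}$ that is nearest to $k_a$. Put
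$$\kappa_{iS}=n^{-1/2}\Big\{\theta^{-1/2}+\sum_{a=2}^r\frac{\chi_i(k_a,k_a')}{d_a}\Big\}.$$
Since $\sum_i\chi_i(k_a,k_a')=|k_a-k_a'|\le nd_a^2/\theta$,
$$\sum_i\kappa_{iS}^2\le C/\theta.\tag{A.16}$$

**Lemma A.5.** *For $j=2,3$, uniformly in $i$ and $|s|\le L^2$,*
$$|\psi_i^{(j)}(s)|\le L^Cn^{-1/2}\sum_{1\le|S|\le3}\kappa_{iS}^{\,j-1}\nu_S+\mathcal N.$$

*Proof.* For a tuple $S$ define
$$P_1=F_{k_1}^s/\sqrt\theta,\qquad P_a=(F^s_{k_a}-F^s_{k_a'})/d_a\ \ (a\ge2),\qquad V_a=\partial_sP_a .$$
By (A.9), $\theta\ge\eta^2$ and $d_a\ge\eta$, we have $|\nabla P_a|\prec1$, $V_1\prec(n\theta)^{-1/2}$ and $V_a\prec\kappa_{iS}$.

*Step 1: Gram matrices.* For $|S|\le2$ let $\Gamma=(\nabla P_a\cdot\nabla P_b)_{a,b}$. The $\zeta$-components of the gradients show that $\Gamma\succeq c\eta^2I$ everywhere. We claim that typically $\Gamma\succeq L^{-C}I$ when the indices in $S$ are high.

First suppose that $F$ is used in place of $F^s$. Pairing with $U_\emptyset$ gives $|\nabla P_1|\ge L^{-C}$. Pairing with $U_{k_1}$, which is orthogonal to $\nabla P_1$, shows that $\nabla P_2$ is at distance at least $L^{-C}$ from the span of $\nabla P_1$. As $|\nabla P_a|\le L^C$, the claim holds in this case.

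To pass to $F^s$, note that $|\nabla(F_k^s-F_k)|\prec n^{-1/2}$ by (A.9), while $|\sum_ac_a\nabla F^s_{k_a}|\ge\eta|c|$ for every vector $c$. Hence typically $|\sum_ac_a\nabla F_{k_a}|\le L^C|\sum_ac_a\nabla F^s_{k_a}|$ for every $c$, which proves the claim.

*Step 2: a recursion.* For $|S|=1,2$ let $u_S=\sum_{a,b}V_a(\Gamma^{-1})_{ab}\nabla P_b$, and let $u_\emptyset=0$. Then $u_SP_a=V_a$, so $u_SF_k^s\equiv v_{ik}$ on $S$. If $S'$ is $S$ without its last index $k_r$, it follows that
$$v_{ik_r}-u_{S'}F^s_{k_r}=d_r(V_r-u_{S'}P_r).$$
Repeated use of (A.11) therefore gives, for $j\le3$,
$$\psi_i^{(j)}(s)=\sqrt\theta\sum_{1\le|S|\le j}d_2\cdots d_{|S|}\,\langle h_{j,S}\rangle^s_S.\tag{A.17}$$
Here $h_{j,S}=0$ unless $1\le|S|\le j$, $h_{1,S}=V_1$ for $|S|=1$, and
$$h_{j+1,S}=\partial_sh_{j,S}+\delta(h_{j,S}u_S)-h_{j,S'}(V_r-u_{S'}P_r).$$
Only fields $u_S$ with $|S|\le2$ are needed.

*Step 3: size of the integrands.* Call $V_a$, $\delta\nabla P_a$ and $\delta\nabla V_a$ *atoms*. Recursively, call $\nabla A\cdot\nabla A'$ an atom if each of $A,A'$ is an atom or one of the $P_a$.

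Use the rule for differentiating an inverse matrix, the identity $\delta(h\nabla P)=h\,\delta\nabla P-\nabla P\cdot\nabla h$, and $\partial_sV_a=0$. By induction, $h_{j,S}$ is a sum of boundedly many signed products of atoms and entries of inverse Gram matrices of initial segments of $S$. Each product contains exactly $j$ symbols $V$, at least one of which is $V_1$.

Every atom is a polynomial of degree at most two in $g$. For such a polynomial $A$, Gaussian hypercontractivity gives $(E^*|A|^q)^{1/q}\le(q-1)(E^*A^2)^{1/2}$. The Hermite expansion gives $E^*(\delta\nabla A)^2\le2E^*|\nabla A|^2\le4E^*A^2$. Consequently $A\prec x$ implies $|\nabla A|\prec x$, and the latter implies $\delta\nabla A\prec x$. So every atom is $\prec$ the product of the bounds for the $V$'s in it.

Only the atoms $\delta\nabla P_a$ depend on $\zeta$. They do so through two linear terms with coefficients at most one in modulus. Together with Step 1, this shows that typically, on the face $S$,
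$$|h_{j,S}|\le L^C(n\theta)^{-1/2}\kappa_{iS}^{\,j-1}.$$
Insert this in (A.17) and apply (A.12). $\square$

For arbitrary $s$, direct differentiation of $\prod_k\Phi(x_k)$ gives
$$|\psi_i^{(j)}(s)|\le C(n/\eta)^jE^*\max_k|v_{ik}|^j.$$
Hence values $|s|>L^2$ contribute only $\mathcal N$ to the Gaussian averages below.

#### A.2.4 Proof of (A.6) and (A.7)

Let $\bar\psi_i=E\psi_i$. Since $\partial_m\xi_i=1-me_i/\sqrt\theta$, Gaussian integration by parts gives
$$\partial_m\pi_m(t)=\sum_iE\{\bar\psi_i'(\xi_i)-m\bar\psi_i''(\xi_i)\}.$$
We have $\bar\psi_i'(0)=0$, because $v_{ik}$ is linear in the centered vector $X_i$ and $F^0$ does not involve $X_i$. Expand both terms at zero. The terms in $\bar\psi_i''(0)$ cancel, since $E\xi_i=m$. Hence
$$|\partial_m\pi_m(t)|\le C\sum_i\sup_{|s|\le L^2}|\bar\psi_i'''(s)|+\mathcal N.$$
Lemma A.5, (A.16) and (A.15) now give (A.6).

For (A.7) take $m=0$ and write $\Psi=\Psi_0(t)=\int\psi_i(s)\varphi(s)\,ds$. The linear term in the Taylor expansion of $\psi_i$ integrates to zero. The integral form of the remainder and Lemma A.5 give
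$$|\Psi-\psi_i(0)|\le L^Cn^{-1/2}\sum_S\kappa_{iS}\nu_S+\mathcal N.$$

Let $\Psi^{[i]}$ be $\Psi$ with $X_i$ replaced by an independent copy. This replacement changes neither $\psi_i(0)$ nor $\langle1\rangle_S^0$. By the two inequalities in (A.12) at $s=0$, the last bound therefore also holds for $\Psi^{[i]}$, with the original $\nu_S$ on the right. Minkowski's inequality, (A.16) and (A.15) yield
$$\sum_i(\Psi-\Psi^{[i]})^2\le\frac{L^C}n\Big(\sum_S\nu_S\Big)^2+\mathcal N\le\frac{L^C}n\Psi^2+\mathcal N.$$
All quantities being bounded here are at most $n^C$. The negligible terms may thus be truncated at $n^C$. This justifies squaring them and gives $\|\mathcal N\|_{3L}\le e^{-10L}$.

The moment form of the Efron–Stein inequality (Boucheron, Bousquet, Lugosi and Massart, 2005, Theorem 2) gives, for $q\ge2$,
$$\|\Psi-E\Psi\|_q\le C\sqrt q\,\Big\|\sum_i(\Psi-\Psi^{[i]})^2\Big\|_{q/2}^{1/2}.$$
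Take $q=6L$, use $\|\Psi\|_q\le\pi_0(t)+\|\Psi-E\Psi\|_q$, and absorb the last term into the left side. This proves (A.7) and the proposition. $\square$

### A.3 Proof of Theorem 3.2

Let $G_i=\Sigma_i^{1/2}g_i$, with independent standard Gaussian vectors $g_i$, and let $T^G=\max_kQ_k(G)$. Assumption 3.1 gives $\|\Sigma_i\|_F\le K$. With Jensen's inequality, it also bounds in $L^4$ every inner product of two vectors with different indices taken from $X$, $eX$ and $G$.

For each of the three sequences, (A.2) gives $\|Q_k-Q_l\|_4\le C\sqrt{|k-l|/n}$. By dyadic chaining, $\|\max_k|Q_k|\|_4\le C$ and, for a grid $\mathcal G$ of $N$ nearly equispaced indices,
$$\big\|\max_kQ_k-\max_{k\in\mathcal G}Q_k\big\|_4\le CN^{-1/4}.\tag{A.18}$$

Fix $N$, and let $f$ be a bounded function of $(Q_k)_{k\in\mathcal G}$ with three bounded derivatives. Each $Q_k$ is affine in the $i$th vector, with linear part $O(n^{-1/2})$ in $L^4$. The three sequences have the same first two moments. Lindeberg's replacement argument therefore shows that the three values of $Ef$ differ by $O(n^{-1/2})$.

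For the sequence $eX$, setting $X_i=0$ changes $E^*f$ by $O(1/n)$ in $L^2$, since the term linear in $e_i$ vanishes. The Efron–Stein inequality gives $\operatorname{Var}E^*f=O(1/n)$. Using (A.18) and Lemma A.1, we conclude that for every bounded Lipschitz $f$ on $\mathbb R$,
$$Ef(T_n)-Ef(T^G)\to0,\qquad E^*f(T_n^*)-Ef(T^G)\to0\ \text{ in probability}.\tag{A.19}$$

Next we bound the concentration of $T^G$. We use the integration by parts for a smoothed maximum that appears in Chernozhukov and Koike (2026). Let $Z=\max_{\mathcal G}Q_k(G)$ and $Z_\beta=\beta^{-1}\log\sum_{\mathcal G}e^{\beta Q_k}$, with weights $\omega_k=e^{\beta(Q_k-Z_\beta)}$. Since $\delta\nabla Q_k=2Q_k$,
$$\delta\nabla Z_\beta=2\sum\omega_kQ_k-\beta\Big(\sum\omega_k|\nabla Q_k|^2-\Big|\sum\omega_k\nabla Q_k\Big|^2\Big)\le2Z .$$
So $E[f'(Z_\beta)|\nabla Z_\beta|^2]=E[f(Z_\beta)\,\delta\nabla Z_\beta]\le C$ for smooth nondecreasing $f:\mathbb R\to[0,1]$. Distinct polynomials tie with probability zero. Letting $\beta\to\infty$ therefore gives
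$$E[|\nabla Z|^2\,1(|Z-t|\le2x)]\le Cx.$$

The gradient of $Q_k$ in $g_i$ is $2n^{-1/2}a_i(k)\Sigma_i^{1/2}B_k^{(i)}$. Hence $|\nabla Q_k|\ge2(B_k^T\Omega_kB_k)^{1/2}-O_P(n^{-1/2})$. Apply Lemma A.3, with parameter $2\log N$, at each grid point, and use (A.18). For $x\le t_0/4$ and large $N$,
$$\limsup_n\,\sup_{t\ge t_0}P(|T^G-t|\le x)\le Cx(\log N)^C+C/N+CN^{-1/4}/x .$$
With $N=\lceil x^{-8}\rceil$ the right side tends to zero as $x\to0$. Together with (A.19) and tightness, this shows that $P(T_n>t)$ and $P^*(T_n^*>t)$ both approach $P(T^G>t)$, uniformly in $t\ge t_0$.

The function $P(T^G>t)$ is continuous for $t>0$. The last two paragraphs of Section A.1.2 apply with this function in place of $\pi_0$ and with additive errors $o(1)$. They give the limiting size $\alpha$ whenever $\liminf_nP(T^G>t_0)>\alpha$ for some $t_0>0$. It remains to check this condition in the three cases.

At $k=\lfloor n/2\rfloor$ we have $\operatorname{Var}Q_k(G)\to1/8$. Lemma A.2(i) then covers $\alpha\le0.07<0.269^2$. If $\|\bar\Sigma\|_{op}\to0$, then $Q_k(G)=|B_k|^2-\operatorname{tr}\Omega_k+o_P(1)$ is asymptotically normal by Lyapunov's theorem, which covers $\alpha<1/2$. The last case follows from Lemma A.2(ii). $\square$

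### A.4 Proof of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* For part 1, normalize $\|\Sigma\|_F=1$. Let $X_i=\omega_iG_i$ with independent $G_i\sim N(0,\Sigma)$ and $\omega_i\sim N(0,v)$, where $v$ is $1$ or $v_1=1+n^{-1/2}$. Assumption 3.2 holds with an absolute constant. The Kullback–Leibler divergence between the two laws of $(\omega_i)$ is $n(v_1-1-\log v_1)/2\le1/4$. So the two laws of the data are within $1/2$ in total variation.

Consider $v=1$. By Lemma A.2(ii) and the bound $E|T_n|\le C$, there are absolute constants with $P(2t_0<T_n\le t_1)\ge1/2$. Cover this interval by $C\sqrt n$ intervals $(t/v_1,t]$ with $t\ge2t_0$. One of them has probability at least $cn^{-1/2}$.

Under $v=v_1$ the law of $T_n$ is scaled by $v_1$. So the two tail probabilities at this $t$ differ by at least $cn^{-1/2}$, and Le Cam's two-point argument gives the claim.

For part 2, the entries $\hat A_{ij}$ sum to zero when the diagonal is included. By (A.2) and (A.3),
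$$\sum_{i\ne j}\hat A_{ij}=-\sum_i|X_i-\bar X|^2=-\{1+o_P(1)\}\,n\operatorname{tr}\bar\Sigma .$$
At $k=\lfloor n/2\rfloor$ all weights satisfy $|w_{ij}(k)|\ge c/n$. By Cauchy–Schwarz, the conditional variance $2\sum_{i\ne j}w_{ij}(k)^2\hat A_{ij}^2$ of the $k$th bootstrap form is at least $c\rho_n^2$ with probability tending to one. Since $T_n=O_P(1)$, Lemma A.2(i) gives $\hat p\ge0.269^2-o_P(1)$. The rejection probability therefore tends to zero. $\square$

*Proof of Theorem 3.4.* Take $\mu=0$, and put $x_i=\Delta^T\varepsilon_i$ and $y_i=1(i>k_1)$. Then $E|x|^2\le n|\Delta|^2$ and
$$X_i^TX_j=\varepsilon_i^T\varepsilon_j+x_iy_j+y_ix_j+|\Delta|^2y_iy_j .$$
Evaluating the statistic at $k_1$ gives
$$T_n\ge\{c^2(1-c)^2+o(1)\}\,n|\Delta|^2-O_P(1+\sqrt n\,|\Delta|).$$

The last three terms in the expansion of $X_i^TX_j$ change the centering constants $D_i$ of Lemma A.1 by $O_P(|\Delta|+|\Delta|^2)$ in root mean square. By (A.4), $T_n^*=O_P(1+|\Delta|^2)$. The critical value has the same order, because $P(c_\alpha^{(M)}>z)\le P(T_n^*>z)/\alpha$. Hence the power tends to one. $\square$
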